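# Imprecise Continuous-Time Markov Chains: How the Order of the Time Steps Affects an Approximation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lower expectations for a finite-state imprecise continuous-time Markov chain are commonly approximated by a succession of Euler steps. For a precise chain these steps commute. We ask what reordering them does for an imprecise chain, assuming that each step is small enough to be a lower transition operator. Decreasing order always gives the lowest result and increasing order the highest, and we characterise all pairs of orders that compare in the same way for every chain. With $d\ge3$ states and steps of length at most $\delta$, the worst-case effect of reordering, relative to the range of the function, is of order $\min\{1,\delta\|\underline Q\|\sqrt{\ln d}\}$. The upper estimate comes from an explicit error bound that involves neither the time horizon nor ergodicity. For ergodic chains, we deduce that approximate limit values are conservative and monotone in the step size.

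## 1. Introduction

An imprecise continuous-time Markov chain describes a system whose transition rates are only known to lie in a set, within which they may vary over time (Škulj, 2015; Krak et al., 2017). Its lower expectations solve a non-linear differential equation governed by a lower transition rate operator $\underline Q$. Krak et al. approximate the solution by equal Euler steps. Erreygers and De Bock (2017) allow unequal ones, and so work with products
$$\Phi(\delta_1,\dots,\delta_k)=(I+\delta_k\underline Q)\cdots(I+\delta_1\underline Q).$$
Their adaptive method starts with short steps and lengthens them as it proceeds.

If $\underline Q$ is a matrix, the factors commute. For small steps they also commute on two states, the setting of that paper's numerical examples. This may explain why the following question does not seem to have been raised: *does the order of the steps matter, and if so, in which direction and by how much?*

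Our first main result settles the direction. One order gives a lower result than another, for all chains and all functions, exactly when an explicit triangular array has no negative entry. The comparisons that depend only on the ranks of the steps form, up to symmetry, the middle order on permutations of Bouvel et al. (2025).

Our second main result determines the size of the effect up to a universal factor. This requires an error bound that holds for all grids and all horizons. The general bounds of Krak et al. and of Erreygers and De Bock grow linearly with the horizon at a fixed step size, as do those for the higher-order schemes of Fearnley et al. (2011). The rates of Blessing et al. (2023), for more general convex semigroups, concern bounded time intervals. Erreygers and De Bock also give a time-uniform bound, but it requires a coefficient of ergodicity, and they withdrew their claim that a certain computable estimate of this coefficient is always usable. We show that the factor $t\|\underline Q\|$ in their general bound can be replaced by $9+6\sqrt{\ln d}$, where $d$ is the number of states. The growth in $d$ cannot be improved.

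The main text contains the statements and a running example. All proofs are in the Appendix.

## 2. Mathematical preliminaries

Let $\mathcal X$ be a finite state space with $d\ge2$ elements. For $f\in\mathbb R^{\mathcal X}$, we write $\|f\|$ for the maximum norm, $\|f\|_v:=\max f-\min f$ and $\|f\|_c:=\|f\|_v/2$. Inequalities between functions are pointwise.

### 2.1 Operators

A *lower transition rate operator* $\underline Q$ is a superadditive, non-negatively homogeneous map of $\mathbb R^{\mathcal X}$ into itself that vanishes on constants and satisfies $[\underline Q\mathbb I_x](y)\ge0$ for $x\ne y$. Its norm is $\|\underline Q\|:=\sup_{\|f\|=1}\|\underline Qf\|$. We use three known facts.

- The transition rate matrices $A$ with $Ag\ge\underline Qg$ for all $g$ form a compact set. For each $f$, one of them satisfies $Af=\underline Qf$ (Krak et al., 2017).
- For $\delta\ge0$, the map $I+\delta\underline Q$ is a lower transition operator if and only if $\delta\|\underline Q\|\le2$ (Erreygers and De Bock, 2017, Proposition 3). It is then monotone and non-expansive, and it maps $f$ to a function between $\min f$ and $\max f$.
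- The equation $\frac{\mathrm d}{\mathrm dt}\underline T_tf=\underline Q\,\underline T_tf$ with $\underline T_0f=f$ has a unique solution, and $\underline T_tf=\lim_{n\to\infty}(I+\frac tn\underline Q)^nf$ (Škulj, 2015; De Bock, 2017).

We call $\underline Q$ *ergodic* if $\underline T_\infty f:=\lim_{t\to\infty}\underline T_tf$ exists and is constant for every $f$.

### 2.2 Grids

A *grid* is a finite sequence $s=(\delta_1,\dots,\delta_k)$ of positive numbers. Its *length* is $t=\sum_i\delta_i$ and its *mesh* is $\delta=\max_i\delta_i$. It is *admissible* for $\underline Q$ if $\delta\|\underline Q\|\le2$. In that case, Erreygers and De Bock (2017, Lemma 21) show that
$$\|\underline T_tf-\Phi(s)f\|\le\sum_i\delta_i^2\|\underline Q\|^2\|f\|_c\le t\|\underline Q\|\cdot\delta\|\underline Q\|\,\|f\|_c.\tag{1}$$
We write $s^\downarrow$ and $s^\uparrow$ for the non-increasing and the non-decreasing rearrangement of $s$.

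**Example 1.** Let $\mathcal X=\{0,1,2\}$. The rate from $0$ to $1$ lies in $[0,1]$, the rate from $1$ to $2$ equals one, and there are no other transitions. Then
$$\underline Qg=\big(\min\{0,g(1)-g(0)\},\ g(2)-g(1),\ 0\big)$$
and $\|\underline Q\|=2$. For $f=(1,0,1)$,
$$\Phi(1,\tfrac12)f=(0,1,1)\qquad\text{and}\qquad\Phi(\tfrac12,1)f=(\tfrac12,1,1).$$
The exact value $[\underline T_tf](0)$ is $1-te^{-t}$ for $t\le1$, and $1-1/e$ afterwards.

## 3. Comparing two orders

For grids $s$ and $s'$, we write $s\preceq s'$ if $\Phi(s)f\le\Phi(s')f$ for every finite state space, every $\underline Q$ for which both grids are admissible, and every $f$.

### 3.1 An exact criterion

Let $s'=(\delta_1',\dots,\delta_k')$ be a rearrangement of $s=(\delta_1,\dots,\delta_k)$, and put
$$\varphi_j(z):=\prod_{i\le j}(1+\delta_iz),\qquad\psi_m(z):=\prod_{i\le m}(1+\delta_i'z).$$
Since $\varphi_j$ has degree $j$, there are unique numbers $c_{m,j}$ such that $\psi_m=\sum_{j=0}^mc_{m,j}\varphi_j$ for $0\le m\le k$. They can be computed in $O(k^2)$ arithmetic operations from $c_{0,0}=1$ and
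$$c_{m+1,j}=\Big(1-\frac{\delta'_{m+1}}{\delta_{j+1}}\Big)c_{m,j}+\frac{\delta'_{m+1}}{\delta_j}\,c_{m,j-1},\tag{2}$$
where terms containing $c_{m,-1}$ or $c_{m,m+1}$ are left out.

**Theorem 1.** *Two grids satisfy $s\preceq s'$ if and only if $s'$ is a rearrangement of $s$ and all the $c_{m,j}$ are non-negative. If some $c_{m,j}$ is negative, there is a counterexample with $k+2$ states and a single interval-valued parameter.*

The algebra behind (2) also underlies Cumani's (1982) canonical form for acyclic phase-type distributions. Our counterexample is a decision problem with two actions, in the spirit of Blackwell (1953).

**Corollary 2.** *If $s$ is admissible for $\underline Q$, then $\Phi(s^\downarrow)f\le\Phi(s)f\le\Phi(s^\uparrow)f$ for every $f$.*

Thus a method that keeps lengthening its steps returns the least cautious lower expectation obtainable from those steps.

### 3.2 Comparisons that depend only on ranks

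In general, the actual step sizes matter.

**Example 2.** Let $0<a_1<a_2<a_3<a_4$, $s=(a_4,a_1,a_3,a_2)$ and $s'=(a_3,a_2,a_1,a_4)$. By (2), all coefficients are non-negative as soon as $c_{2,1}$ is. Evaluating it shows that
$$s\preceq s'\iff\frac1{a_2}+\frac1{a_3}\ge\frac1{a_1}+\frac1{a_4}.$$

For a permutation $\pi$ of $\{1,\dots,k\}$, let $\operatorname{inv}_v(\pi)$ count the entries that exceed $v$ and precede it in the list $\pi(1),\dots,\pi(k)$. These numbers form the *inversion table* of $\pi$.

**Theorem 3.** *For permutations $\pi$ and $\sigma$ of $\{1,\dots,k\}$, the following are equivalent:*

1. *$(a_{\pi(1)},\dots,a_{\pi(k)})\preceq(a_{\sigma(1)},\dots,a_{\sigma(k)})$ whenever $0<a_1<\dots<a_k$;*
2. *$\operatorname{inv}_v(\pi)\ge\operatorname{inv}_v(\sigma)$ for every $v$.*

Up to symmetry, the componentwise comparison of inversion tables is the middle order of Bouvel et al. (2025). It is a distributive lattice that lies between the weak order and the Bruhat order.

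## 4. The size of the effect

By Corollary 2, the largest difference between two orders is $\|\Phi(s^\uparrow)f-\Phi(s^\downarrow)f\|$. Both terms approximate the same function $\underline T_tf$, so we begin with the approximation error.

**Theorem 4.** *Let $\underline Q$ be a lower transition rate operator on $d\ge2$ states, and let $s$ be an admissible grid with length $t$ and mesh $\delta$. Then, for every $f$,*
$$\|\underline T_tf-\Phi(s)f\|\le\big(9+6\sqrt{\ln d}\big)\,\delta\|\underline Q\|\,\|f\|_c.$$

The first factor is below $32$ for up to a million states. A uniform grid with
$$n\ge t\|\underline Q\|\max\Big\{\frac12,\ \frac{(9+6\sqrt{\ln d})\|f\|_c}{\epsilon}\Big\}$$
steps therefore has error at most $\epsilon$. This number is linear in $t$, whereas the one obtained from (1) is quadratic.

For a precise chain on a uniform grid, the factor can be replaced by one, by the Poisson approximation bound of Barbour and Hall (1984). For imprecise chains, the next theorem shows that the dependence on $d$ is unavoidable.

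For $0<p\le1$, let $\Delta(d,p)$ be the supremum of
$$\frac{\|\Phi(s^\uparrow)f-\Phi(s^\downarrow)f\|}{\|f\|_v}$$
over all $\underline Q$ on $d$ states, all non-constant $f$, and all grids, of any length, whose mesh satisfies $\delta\|\underline Q\|\le2p$.

**Theorem 5.** *There is a universal constant $c>0$ such that, for all $d\ge3$ and $0<p\le1$,*
$$c\min\{1,p\sqrt{\ln d}\}\le\Delta(d,p)\le\min\{1,30p\sqrt{\ln d}\}.$$

So for every bound on the mesh, however small, there is a chain on which reordering changes the result by a fixed fraction of $\|f\|_v$.

The condition $d\ge3$ is needed. On two states, a step with $\delta\|\underline Q\|\le1$ cannot reverse the order of the two function values. One matrix then serves for all steps, and $\Delta(2,p)=0$ for $p\le1/2$.

The lower bound has a betting interpretation. We construct bets on the final number of jumps that are never favourable in continuous time. On a grid, each of them has an advantage of order $p$. A chain with $d$ states can record such bets on a number $L$ of time scales of order $\ln d$, and can afford a stake of order $1/\sqrt L$ on each.

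## 5. Limit values

Let $\underline Q$ be ergodic and $0<\delta\|\underline Q\|<2$. By Erreygers and De Bock (2017, Theorem 8), some power of $I+\delta\underline Q$ multiplies $\|\cdot\|_v$ by a factor bounded away from one. Hence $(I+\delta\underline Q)^nf$ converges to a constant, which we denote by $\underline E_\delta f$.

**Corollary 6.** *Let $\underline Q$ be ergodic. Then $\underline E_\delta f$ is non-increasing in $\delta$ on the range $0<\delta\|\underline Q\|<2$, and*
$$0\le\underline T_\infty f-\underline E_\delta f\le\big(9+6\sqrt{\ln d}\big)\,\delta\|\underline Q\|\,\|f\|_c.$$
*Moreover, $\min\Phi(s)f\le\underline T_\infty f$ for every admissible grid $s$.*

*For every sufficiently large $d$, there are an ergodic $\underline Q$ and a non-constant $f$ such that $\underline T_\infty f-\underline E_\delta f\ge c'\min\{1,\delta\|\underline Q\|\sqrt{\ln d}\}\|f\|_v$ throughout this range, with $c'>0$ universal.*

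Erreygers and De Bock (2019) use minima of such iterates to bound the stationary expectation of a precise chain from below. Corollary 6 concerns $\underline T_\infty f$, which also accounts for time-varying rates.

It gives a method that terminates for every ergodic chain. Choose $\delta$ such that the upper bound is at most $\epsilon/2$, and iterate until the current function $g$ satisfies $\|g\|_v\le\epsilon/2$. Then $\underline T_\infty f$ lies in $[\min g,\min g+\epsilon]$. No coefficient of ergodicity has to be estimated.

## 6. Conclusion

We have characterised when one order of the time steps always gives a lower result than another, and found the worst-case size of the difference up to a constant. Along the way we obtained a time-uniform error bound and an a priori choice of step size for limit values.

Two questions remain. Our constants are not optimised, and the one in the lower bound is very small. Also, the lowest result need not be the most accurate one, and we do not know which order of a given set of steps minimises the worst-case error.

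## Appendix A. Extra material and proofs for Section 3

**Proof of Theorem 1.** For $0\le j<k$ and real $\gamma$,
$$(1+\gamma z)\varphi_j=\Big(1-\frac\gamma{\delta_{j+1}}\Big)\varphi_j+\frac\gamma{\delta_{j+1}}\varphi_{j+1}.$$
This yields (2).

*Sufficiency.* Let $g_j$ and $h_m$ be the successive iterates of $f$ along $s$ and $s'$. Since $\underline Qg_j=(g_{j+1}-g_j)/\delta_{j+1}$, we have the parallel identity
$$(I+\gamma\underline Q)g_j=\Big(1-\frac\gamma{\delta_{j+1}}\Big)g_j+\frac\gamma{\delta_{j+1}}g_{j+1}.$$
We claim that $h_m\ge\sum_jc_{m,j}g_j$. This is clear for $m=0$. Suppose that it holds for some $m<k$. The operator $I+\delta'_{m+1}\underline Q$ is monotone, superadditive and non-negatively homogeneous, and $c_{m,j}\ge0$. Therefore
$$h_{m+1}\ge\sum_jc_{m,j}(I+\delta'_{m+1}\underline Q)g_j=\sum_jc_{m+1,j}g_j.$$
Because $\psi_k=\varphi_k$, the claim for $m=k$ reads $h_k\ge g_k$.

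*Necessity.* Multiplying all steps by the same positive number affects neither $\preceq$ nor the $c_{m,j}$. We may thus assume that all steps are smaller than one.

Consider the precise chain on $\{0,\dots,n-1\}$ that moves from $x$ to $x+1$ at rate one until it is absorbed in $n-1$. Let $A$ be its rate matrix. For any linear functional $\ell$ on the polynomials of degree below $n$, the choice $f(x):=\ell((1+z)^x)$ gives $[\varphi(A)f](0)=\ell(\varphi)$ for all these polynomials.

Take $n$ larger than the number of steps in either grid. Applying $s\preceq s'$ to $f$ and $-f$, for all $\ell$, gives $\prod_i(1+\delta_iz)=\prod_i(1+\delta_i'z)$. Hence $s'$ is a rearrangement of $s$.

Now take $n=k$ and add two states $\circ$ and $*$, on which $f$ vanishes. Let $\circ$ be absorbing, and put
$$[\underline Qg](*):=\min_{q\in[0,1]}\big(qg(0)+(1-q)g(\circ)\big)-g(*).$$
Then $\|\underline Q\|=2$, and
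$$[\Phi(s)f](*)=\sum_{j<k}w_j\min\{0,\ell(\varphi_j)\},\qquad w_j:=\delta_{j+1}\prod_{i>j+1}(1-\delta_i)>0.$$
The same formula holds for $s'$, with the polynomials $\psi_m$ and corresponding weights $w_m'>0$. By telescoping,
$$(1+z)\sum_{j<k}w_j\varphi_j=\varphi_k-\prod_i(1-\delta_i).$$
The right-hand side does not depend on the order of the steps. Thus $\sum_jw_j\varphi_j=\sum_mw_m'\psi_m$, which means that $w_j=\sum_{j\le m<k}w_m'c_{m,j}$.

Fix $j<k$, and let $\ell$ equal $-1$ on $\varphi_j$ and zero on the other $\varphi_i$. Then
$$[\Phi(s)f](*)-[\Phi(s')f](*)=\sum_{j\le m<k}w_m'\max\{0,-c_{m,j}\}.$$
This is positive if one of these coefficients is negative. The remaining coefficients $c_{k,j}$ are zero or one. ∎

**Lemma 7.** *Suppose that $s$ contains a consecutive block $(b,\rho_1,\dots,\rho_n,a)$, with $n\ge0$, whose entries are all at most $b$. If $s'$ arises by exchanging $a$ and $b$, then $s\preceq s'$.*

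**Proof.** Earlier steps only change the function to which the block is applied, and later steps are monotone. It therefore suffices to treat the block itself. Let $r_j:=\prod_{i\le j}(1+\rho_iz)$ for $0\le j\le n$, so that $\varphi_{j+1}=(1+bz)r_j$. For $0\le\gamma\le b$,
$$(1+\gamma z)r_j=(1-\gamma/b)\,r_j+(\gamma/b)\,\varphi_{j+1}.$$
By induction, every $r_j$ is a non-negative combination of the $\varphi_i$. Hence so is $\psi_{j+1}=(1+az)r_j$. Finally, $\psi_{n+2}=\varphi_{n+2}$, and Theorem 1 applies. ∎

**Proof of Corollary 2.** Sort the steps by exchanges of neighbours, using Lemma 7 with $n=0$. ∎

**Proof of Theorem 3.** Recall that inversion tables identify the permutations with $\prod_v\{0,\dots,k-v\}$.

Assume the second statement. It suffices to consider tables that differ by one in a single entry $v$. In $\sigma$, exchange $v$ with the first larger entry that follows it. All entries between these two are smaller than $v$. The exchange therefore raises $\operatorname{inv}_v$ by one and leaves the rest of the table unchanged, so it produces $\pi$. Lemma 7 gives the first statement.

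Conversely, assume the first statement, and suppose that $j:=\operatorname{inv}_v(\pi)<\operatorname{inv}_v(\sigma)$. Keeping all values at most one, let $a_u\to0$ for $u<v$, let $a_v=1/2$, and let $a_u\to1$ for $u>v$. By continuity, after deleting the zero steps we obtain grids $s\preceq s'$. Both begin with $j$ steps equal to one. The next step is $1/2$ in $s$ and $1$ in $s'$. Then (2) gives $c_{j+1,j}=-1$, contrary to Theorem 1. ∎

## Appendix B. Extra material and proofs for Section 4

In this appendix we work with the conjugate operator $Qg:=-\underline Q(-g)$, which is convex in each component. We leave aside the trivial cases in which $\underline Q=0$ or $f$ is constant, and rescale time so that $\|Q\|=2$.

Put $P:=I+Q$. Call a transition matrix $M$ *feasible* if $Mg\le Pg$ for all $g$. For each $g$, some feasible $M$ satisfies $Mg=Pg$. Taking the lexicographically smallest one makes this choice measurable in $g$.

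### B.1 The upper bound

We may assume that $0\le f\le1$. Let $u$ solve $u'=Qu$ with $u(0)=f$. Then $0\le u\le1$, $\|u'\|\le1$, and $u'$ is Lipschitz.

Fix a grid with mesh at most $p\le1$. Put $t_m:=\delta_1+\dots+\delta_m$, $g_0:=f$ and $g_m:=(I+\delta_mQ)g_{m-1}$. In this notation, Theorem 4 states that
$$\|u(t_n)-g_n\|\le p\big(9+6\sqrt{\ln d}\big).$$

We treat early and late times separately. For early times, we embed the steps in continuous time and keep adjusting them so as to finish on schedule. A similar correction is used in self-adjusting price controls (Jasin, 2014).

**Lemma 8.** *For every $n$, $\|u(t_n)-g_n\|\le p\big(8+\sqrt{2\ln\max\{1,t_n\}}\big)$.*

**Proof.** The claim is trivial for $p>1/8$, and follows from (1) if $t_n<1$. Otherwise, let $j$ be the first index with $t_j\ge1$. Then $t_j\le9/8$, and (1) gives $\|u(t_j)-g_j\|\le9p/4$.

*The embedding.* We run slots $m=n,n-1,\dots$, starting with remaining time $R_n:=t_n$. Put $Z_m:=R_m/t_m$. We stop at the first index $m=\tau$ for which $m=j$ or $|Z_m-1|>1/2$. As long as we have not stopped, let
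$$h_m:=-\ln(1-Z_m\delta_m)\le2\delta_m<R_m,$$
draw an independent standard exponential variable $\sigma_m$, and set
$$\xi_m:=\mathbb I_{\{\sigma_m\le h_m\}},\qquad D_m:=\min\{\sigma_m,h_m\},\qquad R_{m-1}:=R_m-D_m.$$
Let $\mathbb P$ be the law of the resulting sequence of pairs $(\xi_m,D_m)$.

Given the past, both $\xi_m$ and $D_m$ have mean $Z_m\delta_m$. The conditional variance of $D_m$ is at most $\int_0^{h_m}(h_m-r)^2\,\mathrm dr\le8\delta_m^3/3$. Since
$$Z_{m-1}-Z_m=\frac{Z_m\delta_m-D_m}{t_{m-1}},$$
the stopped process $Z$ is a martingale as $m$ decreases. As $t_m/t_{m-1}\le9/8$, this increment has variance at most $3p^2(1/t_{m-1}-1/t_m)$. Therefore
$$\mathbb E\big(Z_{\max\{m,\tau\}}-1\big)^2\le3p^2/t_m\qquad(j\le m\le n).\tag{3}$$

Define $\mathbb P^*$ by changing the conditional probability of $\xi_m=1$ to $\delta_m$ in every slot, while keeping the law of $D_m$ given $\xi_m$ and the past. The relative entropy of a Bernoulli$(Z\delta)$ law with respect to a Bernoulli$(\delta)$ law is at most $\delta(Z-1)^2/(1-\delta)$. By the chain rule and (3),
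$$\mathrm{KL}(\mathbb P\,\|\,\mathbb P^*)\le4p^2\sum_{m>j}\frac{\delta_m}{t_m}\le4p^2\ln t_n.$$
By Pinsker's inequality, the expectations of a $[0,1]$-valued variable under the two laws differ by at most $p\sqrt{2\ln t_n}$.

*Two control problems.* A policy chooses feasible matrices $M_m$ as measurable functions of $R_{m-1}$. Put $\Pi_m:=M_n^{\xi_n}\cdots M_{m+1}^{\xi_{m+1}}$. From $u'=Pu-u$ we obtain
$$u(R)=e^{-h}u(R-h)+\int_0^he^{-r}Pu(R-r)\,\mathrm dr\qquad(0\le h\le R).$$
Hence $\Pi_mu(R_m)$, stopped at $\tau$, is a componentwise $\mathbb P$-supermartingale. It is a martingale if $M_mu(R_{m-1})=Pu(R_{m-1})$ throughout.

Likewise, $g_m=(1-\delta_m)g_{m-1}+\delta_mPg_{m-1}$. So the stopped process $\Pi_mg_m$ is a $\mathbb P^*$-supermartingale, and a martingale if $M_mg_{m-1}=Pg_{m-1}$ throughout. Consequently,
$$u(t_n)=\max\mathbb E[\Pi_\tau u(R_\tau)],\qquad g_n=\max\mathbb E^*[\Pi_\tau g_\tau],$$
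where both maxima range over the same policies. It follows that
$$\|u(t_n)-g_n\|\le p\sqrt{2\ln t_n}+\mathbb E\|u(R_\tau)-g_\tau\|.$$
If $\tau>j$, the last norm is at most $1\le2|Z_\tau-1|$. If $\tau=j$, it is at most $|R_j-t_j|+9p/4\le2|Z_\tau-1|+9p/4$. By (3), its expectation is at most $(2\sqrt3+9/4)p<8p$. ∎

For late times, we use that a polygon with few vertices cannot turn inside itself without shrinking. This idea goes back to Dmitriev and Dynkin (1946). For precise chains, a derivative bound of order $d/t$ also follows from Yao (2002).

**Lemma 9.** *Let $y\colon[0,\infty)\to[-1,1]^{\mathcal X}$ have a locally Lipschitz derivative. Suppose that for almost every $t$ there is a transition rate matrix $A$ with $y'(t)=Ay(t)$ and $y''(t)\le Ay'(t)$. Then $y'(t)\le47d/t$ for all $t>0$.*

**Proof.** For real $\lambda$, the function $w=y'+\lambda y$ satisfies $w'\le Aw$ almost everywhere, and $Aw$ is non-positive at every state that maximises $w$. Thus
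$$h(t,\lambda):=\max_x\big(y_x'(t)+\lambda y_x(t)\big)$$
is non-increasing in $t$. Put $H(t):=h(t,0)$. We only need to consider the initial time interval on which $H>0$. There, define the locally Lipschitz function
$$G(t):=\int_{\mathbb R}\max\{0,h(t,\lambda)-2|\lambda|\}\,\mathrm d\lambda.$$
Since $|h(t,\lambda)-H(t)|\le|\lambda|$, we have $H^2/3\le G\le H^2$.

Fix a time at which $G'$ and $y''$ exist. For $|\lambda|<H/3$, the integrand is positive and every maximising state has $y_x'\ge H/3$. Apart from finitely many points, this range of $\lambda$ splits into at most $d$ intervals, on each of which the maximising states are fixed and share the same pair $(y_x,y_x')$.

On such an interval, of length $\alpha$ say, the right time derivative of $h$ is a non-positive affine function of $\lambda$ with slope $y_x'\ge H/3$. Its integral is therefore at most $-H\alpha^2/6$. The other values of $\lambda$ contribute non-positively to $G'$. The lengths $\alpha$ add up to $2H/3$, so the Cauchy–Schwarz inequality gives
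$$G'\le-\frac{2H^3}{27d}\le-\frac{2G^{3/2}}{27d}.$$
Hence $G(t)^{-1/2}\ge t/(27d)$, and $H(t)\le27\sqrt3\,d/t\le47d/t$. ∎

**Lemma 10.** *For all $t>0$, $\int_t^\infty\|u''(r)\|\,\mathrm dr\le10^4d^3/t$.*

**Proof.** Let $t>0$ be a time at which $u''$ exists, and choose a rate matrix $A\le Q$ with $Au(t)=Qu(t)$. The function $u'-Au$ is non-negative and vanishes at $t$, so $u''(t)=Au'(t)$. Lemma 9, applied to $\pm(2u-1)$, gives
$$\|u'(t)\|\le\frac{47d}{2t}\qquad\text{for all }t>0.\tag{4}$$

Next, let $Q_\varepsilon$ be the convolution of $Q$ with a smooth probability density supported in the ball of radius $\varepsilon$. This map is smooth and componentwise convex, and tends uniformly to $Q$ as $\varepsilon\to0$. Its Jacobians are averages of the almost everywhere defined Jacobians of $Q$, and are therefore rate matrices.

Fix $t>0$, and let $v'=Q_\varepsilon v$ with $v(0)=u(t/2)$. Writing $A$ for the Jacobian of $Q_\varepsilon$ at $v$, we have $v''=Av'$ and, by convexity, $v'''\ge Av''$. In particular, $\|v'\|$ is non-increasing. By (4), it is at most $b:=48d/t$ when $\varepsilon$ is small. Lemma 9, applied to $-v'/b$, yields
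$$v''(r)\ge-47db/r\ge-4512\,d^2/t^2\qquad(r\ge t/2).$$
As $\varepsilon\to0$, $v'$ tends locally uniformly to $u'(t/2+\cdot)$. Thus $u''\ge-4512\,d^2/t^2$ almost everywhere on $[t,\infty)$. Since $t$ is arbitrary, $u''(r)\ge-4512\,d^2/r^2$ for almost every $r$.

Finally, $|a|=a+2\max\{0,-a\}$, and $u'(r)\to0$ by (4). For every state $x$, this gives
$$\int_t^\infty|u_x''(r)|\,\mathrm dr\le\frac{24d}t+\frac{9024\,d^2}t\le\frac{10^4d^2}t.$$
Summing over $x$ completes the proof. ∎

**Proof of Theorem 4.** Let $j$ be the first index with $t_j\ge10^4d^3$, or let $j=n$ if there is none. Then $t_j\le10^4d^3+1\le d^{17}$. By Lemma 8,
$$\|u(t_j)-g_j\|\le p\big(8+6\sqrt{\ln d}\big).$$
For $m>j$, Taylor's formula gives
$$\|u(t_m)-(I+\delta_mQ)u(t_{m-1})\|\le p\int_{t_{m-1}}^{t_m}\|u''(r)\|\,\mathrm dr.$$
The steps are non-expansive. By Lemma 10, all later steps together therefore add at most $p$ to the error. ∎

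### B.2 The lower bound

**Proposition 11.** *There is a constant $c_0>0$ with the following property. For every sufficiently large integer $L$, there are an ergodic chain with at most $2^{52L}$ states and $\|Q\|=2$, a state $o$, and a function $f$ with $\|f\|\le1$, such that:*

- *(a) the solution of $u'=Qu$ with $u(0)=f$ tends to zero;*
- *(b) $[Qg](o)\ge0$ for every $g$;*
- *(c) for every $p\in(0,1]$, there is an $n$ with $[(I+pQ)^nf](o)\ge c_0\min\{1,p\sqrt L\}$.*

**Proof.** Fix a smooth function $\chi\colon\mathbb R\to[0,1]$ that equals one on $[-1,1]$ and vanishes outside $[-2,2]$. Let $\kappa$ be a power of two with $\kappa^2\ge24+4\|\chi''\|$. For $0\le j\le L$, put
$$m_j:=4^{3L-j},\qquad\ell_j:=\kappa\sqrt{m_j},\qquad k_j:=m_0-m_j.$$
We take $L$ large enough that $4\le\ell_j\le m_j$ for all $j$. Below, $N_r$ is Poisson with mean $r$, and $B_i$ is binomial with parameters $i$ and $p$.

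*Step 1: the bets.* Fix $j\ge1$, and drop this index from $m_j$, $\ell_j$ and $k_j$. Let $y\in\ell\mathbb Z$ satisfy $0\le y-k\le3m$, and let $R$ satisfy $|k+R-y|\le\ell/2$. With $\chi_y(x):=\chi((x-y)/\ell)$ and $q:=x-k$, define
$$b_R(x):=-\frac1m\Big(q(q-1)\chi_y(x-2)-2Rq\,\chi_y(x-1)+R^2\chi_y(x)\Big).$$
We need three properties of this function.

First, the identity $\mathbb E[N_r\,g(N_r-1)]=r\,\mathbb Eg(N_r)$ gives
$$\mathbb E\,b_R(k+N_r)=-\frac{(r-R)^2}m\,\mathbb E\chi_y(k+N_r)\le0\qquad\text{for all }r\ge0.\tag{5}$$

Second, suppose that $R=ip\in[m/2,2m]$ for an integer $i$, and put $e_i:=\mathbb E\chi_y(k+B_i)$. The corresponding binomial identity gives
$$m\,\mathbb E\,b_R(k+B_i)=pR\,e_{i-2}-R^2(e_i-2e_{i-1}+e_{i-2}).$$
The last bracket is $p^2$ times an expected second difference of $\chi_y$, so it is at most $p^2\|\chi''\|/\ell^2$. Also, $\mathbb E(B_{i-2}-R)^2\le R+4\le3m$, so that $e_{i-2}\ge1-12/\kappa^2$ by Chebyshev's inequality. By the choice of $\kappa$,
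$$\mathbb E\,b_R(k+B_i)\ge\frac{pR}m\Big(1-\frac{12+2\|\chi''\|}{\kappa^2}\Big)\ge\frac p4.\tag{6}$$

Third, $b_R$ is a quadratic polynomial in $\theta:=(k+R-y)/\ell+1/2\in[0,1]$. It can thus be written as a convex combination
$$b_R=(1-\theta)^2V_0+2\theta(1-\theta)V_1+\theta^2V_2\tag{7}$$
of three functions that depend only on $(j,y)$. We call these the *tickets* of $(j,y)$. They vanish outside $[y-3\ell,y+3\ell]$, and in particular on $[3m_0,\infty)$.

There is a universal constant $C$ such that every ticket is bounded by $C$ and is $C/\ell$-Lipschitz. To see this, put $a:=q-R$ and write
$$\begin{aligned}-mb_R(x)={}&R^2\big(\chi_y(x)-2\chi_y(x-1)+\chi_y(x-2)\big)\\&+2aR\big(\chi_y(x-2)-\chi_y(x-1)\big)+(a^2-a-R)\chi_y(x-2).\end{aligned}$$
On the support, $|a|\le4\ell$. Moreover, $|R|\le4m$ and $\ell^2=\kappa^2m$. Each term is therefore $O(m)$ and has derivative $O(m/\ell)$. The tickets are fixed linear combinations of the functions $b_R$ with $\theta=0,\frac12,1$, so they inherit these bounds.

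*Step 2: the chain.* Put $\eta:=1/(80C\sqrt L)$ and $y_0:=m_0$. Consider sequences $y_j\in\ell_j\mathbb Z$ with
$$\sum_{j=1}^L|y_j-y_{j-1}|/\ell_j\le40L.$$
Let $\mathcal W$ consist of all functions $w=\eta\sum_{j=1}^LV^{(j)}$ with $\sup|w|\le1$ such that, for one of these sequences, each $V^{(j)}$ is zero or a ticket of $(j,y_j)$. The numbers $(y_j-y_{j-1})/\ell_j$ are integers. Hence there are at most $2^L\binom{41L}L\le2^{42L}$ sequences, and $|\mathcal W|\le2^{44L}$.

Let $K:=3m_0$. The states are $o$ and the pairs $(k,w)$ with $1\le k<K$ and $w\in\mathcal W$. There are at most $2^{52L}$ of them. We read $(K,w)$ as $o$. Define $Q:=P-I$ by
$$[Pg](o):=\max\{g(o),g(1,0)\},\qquad[Pg](k,w):=\max_\mu\sum_{w'}\mu(w')\,g(k+1,w').$$
Here $\mu$ ranges over the probability mass functions on $\mathcal W$ that satisfy
$$\sum_{w'}\mu(w')\,\mathbb Ew'(k+1+N_r)\le\mathbb Ew(k+1+N_r)\qquad\text{for all }r\ge0.\tag{8}$$
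This set is compact and contains the point mass at $w$. Finally, put $f(o):=0$ and $f(k,w):=w(k)$.

Clearly $\|Q\|=2$, and (b) holds. For any initial function, the solution at $o$ is bounded and non-decreasing, so it converges. By downward induction on $k$, the solution at every other state has the same limit. The chain is thus ergodic.

By (8), and because each $w$ vanishes on $[K,\infty)$, the solution that starts from $f$ equals $0$ at $o$ and $\mathbb Ew(k+N_t)$ at $(k,w)$. This proves (a).

*Step 3: a strategy on the grid.* Let $n:=\lceil m_0/p\rceil$. Consider $n$ slots, each of which independently *rings* with probability $p$. At every ring, a player makes one of the transitions allowed by $P$. Since $I+pQ=(1-p)I+pP$, backward induction shows that $[(I+pQ)^nf](o)$ is at least the expected final value of $f$ under any non-anticipating strategy that starts in $o$.

Let $N$ be the total number of rings. For $j\ge1$, let $\mathcal F_j$ contain all information up to and including the transition at ring number $k_j$, or up to the end if that ring does not occur. Let $R_j$ be $p$ times the number of slots that then remain. Take $\mathcal F_0$ trivial and $R_0:=np$. Put $Y_j:=\mathbb E[N\mid\mathcal F_j]$, which equals $k_j+R_j$ if ring $k_j$ occurs. For $j\ge1$, let $y_j$ be a multiple of $\ell_j$ nearest to $Y_j$.

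The player leaves $o$ at the first ring, and stays in $o$ after ring $K$. The second coordinate of the state starts as $w_0:=0$ and may change only at the rings $k_j$, from $w_{j-1}$ to $w_j$. The player *bets* at stage $j$ if

1. $m_j/2\le R_j\le2m_j$;
2. $\sum_{i\le j}|y_i-y_{i-1}|/\ell_i\le40L$; and
3. $|w_{j-1}(Y_j)|\le1/2$.

In that case $w_j:=w_{j-1}+\eta V$, where $V$ is a ticket of $(j,y_j)$ drawn with the weights in (7) for $R=R_j$. Otherwise $w_j:=w_{j-1}$.

These moves are allowed. Indeed, $w_j$ is $2C\eta/\ell_j$-Lipschitz, because $\ell_{i-1}=2\ell_i$. On the support of a new ticket, the third condition then gives $|w_j|\le1/2+5C\eta\le1$. Elsewhere, $w_j=w_{j-1}$. Together with the second condition, and extending $y_1,\dots,y_j$ by constants, this shows that $w_j\in\mathcal W$. Condition (8) follows from (5) and (7).

The final value of $f$ is $w_L(N)$. It remains to bound $\Gamma:=\mathbb Ew_L(N)$ from below.

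*Step 4: the gain.* Write $\|\cdot\|_2$ for the $L^2$-norm. In an unlimited sequence of slots of duration $p$, the time of ring $k_j$ has mean $k_j$ and variance at most $m_0$. Therefore
$$\|R_j-m_j\|_2\le1+\sqrt{m_0}\le2^{1-L}m_j.$$
For large $L$, the first condition thus fails with probability at most $1/10$. Furthermore,
$$\|N-Y_j\|_2^2\le\mathbb ER_j\le2m_j\le\ell_j^2.$$
It follows that $\mathbb E|y_j-y_{j-1}|\le\ell_j/2+\ell_{j-1}+\ell_{j-1}/2\le4\ell_j$. By Markov's inequality, the second condition also fails with probability at most $1/10$.

Put $W_j:=\mathbb E[w_j(N)\mid\mathcal F_j]$. After ring $k_j$, the remaining number of rings is binomial and independent of the draw of the ticket. By (6),
$$\mathbb E[W_j-W_{j-1}\mid\mathcal F_{j-1}]\ge\frac{p\eta}4\,\mathbb P(\text{bet at stage }j\mid\mathcal F_{j-1}).\tag{9}$$
So $W$ is a submartingale with $W_0=0$ and $\mathbb EW_L=\Gamma$. As conditional expectation is an orthogonal projection,
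$$\|W_j-w_j(N)\|_2\le\|w_j(Y_j)-w_j(N)\|_2\le2C\eta.$$
Hence $\|W_j-W_{j-1}\|_2\le5C\eta$ and $\|w_{j-1}(Y_j)-W_{j-1}\|_2\le3C\eta$.

In the Doob decomposition of $W$, the martingale part thus has $L^2$-norm at most $5C\eta\sqrt L$, and the increasing part has mean at most $\Gamma$. Consequently,
$$\mathbb E|w_{j-1}(Y_j)|\le8C\eta\sqrt L+\Gamma=\tfrac1{10}+\Gamma.$$
If $\Gamma>1/20$, then (c) holds. Otherwise, the third condition fails with probability at most $3/10$, so the player bets at each stage with probability at least $1/2$. Summing (9) then gives
$$\Gamma\ge\frac{Lp\eta}8=\frac{p\sqrt L}{640\,C}.$$
This proves (c) in both cases. ∎

**Proof of Theorem 5.** Both approximations lie between $\min f$ and $\max f$, so $\Delta(d,p)\le1$. Theorem 4 gives $\Delta(d,p)\le2p(9+6\sqrt{\ln d})\le30p\sqrt{\ln d}$.

For the lower bound with $d$ large, apply Proposition 11 with $L=\lfloor(\log_2d)/52\rfloor$. To reach exactly $d$ states, add states on which $f$ vanishes and that jump to $o$ at rate one. Let $s$ consist of the $n$ steps of length $p$ from (c), together with $M$ steps of length $t/M\le p$.

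In decreasing order, the result at $o$ is at least $c_0\min\{1,p\sqrt L\}$, by (c) and (b). In increasing order, the result has norm at most $\|(I+\frac tMQ)^Mf\|$. By (a), this becomes arbitrarily small if we take first $t$ and then $M$ large. Since $\|f\|_v\le2$, conjugacy gives
$$\Delta(d,p)\ge\tfrac12c_0\min\{1,p\sqrt L\}.$$

For the finitely many remaining $d\ge3$, it suffices to show that $\Delta(d,p)\ge p/(4e)$. Use Example 1, with extra absorbing states on which $f=1$. Take $n=\lfloor1/p\rfloor$ steps of length $p$ and $M\ge1/p$ steps of length $1/M$.

In increasing order, the result of the short steps tends to $(1-1/e,1-1/e,1)$ as $M\to\infty$. Applied to this function, the long steps do not alter the value at $0$.

In decreasing order, comparison with the precise chain in which both rates are one shows that the long steps bring the value at $0$ to at most $1-np(1-p)^{n-1}$. The short steps cannot raise it. As $1/(n+1)<p\le1/n$,
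$$np(1-p)^{n-1}\ge\Big(\frac n{n+1}\Big)^n\ge e^{-1+1/(2n+2)}\ge\frac1e+\frac p{4e}.$$
This gives the required gap. ∎

## Appendix C. Proof for Section 5

**Proof of Corollary 6.** Apply Theorem 4 to $n$ equal steps and let $n\to\infty$. This bounds $|\underline T_\infty f-\underline E_\delta f|$ as stated. In particular, $\underline E_\gamma f\to\underline T_\infty f$ as $\gamma\to0$.

Let $s$ be an admissible grid, and let $\gamma>0$ be smaller than all its steps. Repeated use of Lemma 7 gives
$$\min\Phi(s)f\le(I+\gamma\underline Q)^m\Phi(s)f\le\Phi(s)(I+\gamma\underline Q)^mf\le\max\,(I+\gamma\underline Q)^mf.$$
Letting $m\to\infty$, we find that $\min\Phi(s)f\le\underline E_\gamma f$. As $\gamma\to0$, this becomes $\min\Phi(s)f\le\underline T_\infty f$.

Now let $s$ consist of $n$ steps of length $\delta$, and let $n\to\infty$. The two inequalities become $\underline E_\delta f\le\underline E_\gamma f$ for $\gamma<\delta$, and $\underline E_\delta f\le\underline T_\infty f$.

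For the last claim, take the chain of Proposition 11, enlarged to $d$ states as in the proof of Theorem 5, and the function $-f$. By (a), $\underline T_\infty(-f)=0$. By (b) and (c), $\underline E_p(-f)\le-c_0\min\{1,p\sqrt L\}$ for every $p\in(0,1)$. ∎
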